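# Can local search really eliminate wasted votes? Near-optimality of local optima in compact redistricting

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatterjee, DasGupta, Palmieri, Al-Qurashi and Sidiropoulos [8] found that local search lowers the efficiency gaps of real district maps. They also showed that it has no multiplicative guarantee in the worst case, and their provable algorithms are efficient only for a bounded number of districts. We prove an additive guarantee for local search with any number of districts.

We work in their grid model, with indivisible cells, connected districts and arbitrary votes. We assume that the state has a compact outline and that districts contain many cells. Either all cells have equal population and districts are exactly equal, or cell populations have bounded ratio and a fixed population tolerance is allowed. A plan is *$K$-compact* if its mean normalized district perimeter is at most $K$. We show the following.

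▷ A $K$-compact plan can be moved towards any other $K$-compact plan, in several statistics at once and up to a small error, by redrawing a number of districts that does not depend on the size of the instance.

▷ Impose a lower bound on the mean Polsby–Popper score that some $K$-compact plan satisfies with room to spare. Start from any feasible $K$-compact plan, and use such moves to lower the efficiency gap plus a small perimeter penalty. Every run ends within $\varepsilon$ of the smallest gap of a feasible $K$-compact plan.

▷ The number of districts per move is polynomial in $K$, $1/\varepsilon$ and the other fixed parameters, and it must grow at least linearly in $K$.

▷ With a positive tolerance and sufficiently many districts, the same guarantee relative to stable plans can be obtained in polynomial time.

## 1 Introduction and Motivation

The efficiency gap [19, 21] is the difference between the numbers of votes wasted by two parties. Chatterjee *et al.* [8] began the algorithmic study of drawing $\kappa$ connected, equally populated districts with the smallest gap. They proved that the problem is inapproximable in general. They gave one algorithm for two stable and nearly equal districts, and another for $y$-convex districts with $\kappa$ in the exponent of its running time. For real states they used neither algorithm. Instead they started from the enacted map and made small changes for as long as the gap decreased. This worked well, and they attributed its success to the difference between theory and practice.

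Local changes are a standard tool in computational redistricting, most prominently the *recombination* move, which merges two districts and divides them anew [10]. A basic question about such methods is the following.

> If a map cannot be improved by redrawing a few districts, can a completely different map be much better?

There are reasons to fear that it can. Some maps are locked, meaning that no recombination changes them [13, 22]. Moreover, a good district of one map cannot simply be copied into another. It breaks its new neighbors into fragments, which must be reassembled into connected districts of the right population.

The approximation guarantees that we know of concern other methods and other settings. Dynamic programs take time exponential in $\kappa$ or in the width of the map [8, 9, 11, 23]. The constant-factor approximation of Dippel *et al.* [11] for seats in unweighted planar graphs does not balance populations. Algorithms for packing compact districts [7] need not cover the state. Exact fair redistricting with compact districts is NP-hard [18]. Finally, compactness can force a large efficiency gap [1], so the natural benchmark is the best *compact* map.

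### 1.1 Informal Overview of the Results and Their Significance

For compact maps with large districts and bounded population density, we show that the answer is no once a move may redraw a sufficiently large constant number of districts.

▷ Section 3 proves an *exchange theorem* (Theorem 1). Take two compact plans with many districts, and any bounded district scores, such as wasted votes in several elections or indicators of competitiveness. One bounded move shifts all the average scores of the first plan towards those of the second, in nearly the same proportion. Its main ingredient is a construction that glues two unrelated plans along a narrow belt, keeping contiguity and exact population equality with indivisible cells.

▷ Section 4 shows that the dependence on compactness is necessary (Proposition 5).

▷ Section 5.1 deduces that local optima are nearly global optima (Theorems 6 and 7). No stability assumption is needed, so the benchmark may win its seats by a single vote. If there are many districts and each party has a feasible compact plan in its favor, the search ends at a gap of at most $\varepsilon$ (Corollary 8).

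▷ Section 5.2 shows that polynomially many candidate moves suffice when the benchmark is stable and there is a positive tolerance (Theorem 10).

### 1.2 Beyond Optimization: Local Evidence of Gerrymandering

A map with a large gap is often defended on the ground that geography leaves no compact alternative. This is a claim about all maps of the state. Under the hypotheses of Theorem 7, if the claim is wrong by more than $\varepsilon$, then the map can be improved, in gap plus perimeter penalty, by redrawing a bounded number of its districts.

### 1.3 Remarks on the Technical Content

▶ Our results do not conflict with the negative result on local search in [8]. That result concerns multiplicative ratios and uses cell populations of unbounded ratio.

▶ Local search is known to give approximation schemes for geometric packing and covering [6, 16, 20], and we follow those works in exchanging local parts of two solutions. In those problems a separator makes the hybrid solution feasible. Here the hybrid must again be a balanced connected partition, and most of our work goes into repairing it.

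▶ Our random windows are a form of the shifting technique [3, 17]. The repair plays the role of Arora's patching lemma [2]. Patching that reconnects the original objects runs into difficulty with three noncrossing tours [4]. We avoid this difficulty by growing every fragment into a district of its own. We also use the Hamiltonian cycle around a spanning tree of $2\times2$ blocks [15], and the convexity argument of the Frank–Wolfe method [14].

▶ The results are asymptotic. Our polynomial bound on the size of a move has high degree, and it gives no useful numerical guarantee for a present-day legislature. We make no claim about the single-county moves used in the experiments of [8].

## 2 Formalization of the Problem and of Local Search

As in [8], the state is a rectilinear polygon $\mathcal P$ without holes, made of unit cells. Every cell has some votes for Party A and some for Party B, and their sum is its population. For a set $Q$ of cells we write $\mathrm{PartyA}(Q)$, $\mathrm{PartyB}(Q)$ and $\mathrm{Pop}(Q)$ for the totals, $|Q|$ for the number of cells, and $\mathrm{Per}(Q)$ for the perimeter.

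An *edge* is a pair of cells sharing a side, and connectivity refers to these edges. An edge is *cut* by a partition if its cells lie in different parts; see [12] for cut edges as a measure of compactness. Put
$$L=|\mathcal P|/\kappa,\qquad P=\mathrm{Pop}(\mathcal P)/\kappa .$$

**Standing assumptions.** We divide all vote counts by the smallest cell population, which is assumed to be positive. The parameters $C\ge1$, $K\ge4$ and $\tau$ satisfy the following conditions.

* **(A1)** Every cell has population in $[1,C]$.
* **(A2)** Either $C=1$ and $\tau=0$ (the *exact case*), or $0<\tau\le 1/10$ (the *near case*).
* **(A3)** $\mathrm{Per}(\mathcal P)\le K\sqrt{|\mathcal P|}$.

We set $\tau_*=1$ in the exact case and $\tau_*=\tau$ in the near case. Nothing is assumed about how the cells vote.

**Plans.** A *district* is a connected set $Q$ with $|\mathrm{Pop}(Q)-P|\le\tau P$. A *plan* is a partition of $\mathcal P$ into exactly $\kappa$ districts. A *lottery* is a probability distribution on plans.

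**Efficiency gap.** Following [8], ties go to Party A, and
$$\mathsf{Effgap}(Q)=\begin{cases}2\,\mathrm{PartyA}(Q)-\frac32\mathrm{Pop}(Q)&\text{if }\mathrm{PartyA}(Q)\ge\mathrm{PartyB}(Q),\\[2pt] 2\,\mathrm{PartyA}(Q)-\frac12\mathrm{Pop}(Q)&\text{otherwise.}\end{cases}$$
The *signed gap* of a plan $\phi$ is $\frac1\kappa\sum_{Q\in\phi}\mathsf{Effgap}(Q)/P$, and $\mathrm{gap}(\phi)$ is its absolute value. Since $|\mathsf{Effgap}(Q)|\le\mathrm{Pop}(Q)/2$, we have $\mathrm{gap}(\phi)\le1/2$.

**Compactness.** Define
$$\mathrm{per}(\phi)=\frac1\kappa\sum_{Q\in\phi}\frac{\mathrm{Per}(Q)}{\sqrt L},\qquad \mathrm{per}_K(\phi)=\frac1\kappa\sum_{Q\in\phi}\min\Big\{\frac{\mathrm{Per}(Q)}{\sqrt L},K\Big\},$$
$$\mathrm{pp}(\phi)=\frac1\kappa\sum_{Q\in\phi}\frac{16|Q|}{\mathrm{Per}(Q)^2}.$$
A plan is *$K$-compact* if $\mathrm{per}(\phi)\le K$. Only the average is restricted, so individual districts may be very contorted. The quantity $\mathrm{pp}$ is the mean Polsby–Popper score [5], scaled so that a square has the maximum score $1$.

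**Scores and moves.** A *score* is any function from districts to $[-1,1]$. Given scores $f_1,\dots,f_d$, let $F(\phi)\in\mathbb R^d$ be the vector of their averages over $\phi$. The signed gap and $\mathrm{pp}$ are such averages. A *$t$-move* changes a plan into another plan that retains all but at most $t$ of its districts. A plan is *$t$-locally optimal* for an objective if no $t$-move lowers that objective.

## 3 Mathematical Properties of Compact Plans: An Exchange Theorem

**Theorem 1.** *Assume (A1)–(A3), fix $d\ge1$ scores, and let $0<\eta<1$. There is a number $T$, polynomial in $C,K,d,1/\tau_*$ and $1/\eta$, such that the following holds whenever $\kappa,L\ge T$.*

*Let $\phi$ be a $K$-compact plan and let $\psi$ be drawn from a lottery of $K$-compact plans. Then there are $\rho\in[1/\kappa,1]$ and a $T$-move from $\phi$ to a plan $\phi'$ such that*
$$\big\|F(\phi')-(1-\rho)F(\phi)-\rho\,\mathbb E F(\psi)\big\|_\infty\le\rho\eta,\tag{1}$$
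$$\mathrm{per}(\phi')-\mathrm{per}(\phi)\le\rho\big(\mathbb E\,\mathrm{per}(\psi)-\mathrm{per}_K(\phi)+\eta\big).\tag{2}$$

The proof occupies the rest of this section. The notation $O(\cdot)$ hides only factors polynomial in $C$ and $K$. Let
$$q=\big\lceil(2CKd/(\eta\tau_*))^{c}\big\rceil,\qquad T=q^{38},$$
where the absolute constant $c$ is so large that $q\eta\tau_*/d$ exceeds any required fixed multiple of the hidden factors.

Let $s$ be the least even integer with $s\ge\sqrt P$. Then
$$s\ge q^{19},\qquad s^2/2\le P\le s^2,\qquad \sqrt L\le s=O(\sqrt L),$$
and every district has at least $s^2/(3C)$ cells. We use the following parameters. All except $N$ are even lengths.

| Symbol | Value | Role |
|---|---|---|
| $a$ | $q^8s$ | side of a window |
| $h$ | $q^7s$ | width of its belt |
| $N$ | $q^{10}$ | bound on the number of fragments |
| $b$ | $2N+4$ | depth used to spread fragments apart |
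| $D$ | $q^5s$ | depth used to complete them |
| $g$ | $2\lceil s/q^5\rceil$ | minimum width reserved for a fragment |

Note that $b\le D$, $Ng\le3D$ and $g(D-2)\ge P$.

### 3.1 Filling a Region with Districts

A *block* is a $2\times2$ square in a fixed tiling of the grid by such squares. The first lemma allows an arbitrarily shaped set of small population to hang from a union of blocks.

**Lemma 2.** *Let $U\subseteq\mathcal P$ be a connected union of blocks with $\nu$ corners. Let $X\subseteq\mathcal P\setminus U$ be such that $U\cup X$ is connected and $\mathrm{Pop}(X)\le P/4$. Let $m$ be a positive integer with $\mu:=\mathrm{Pop}(U\cup X)/m\ge P/2$.*

*Then $U\cup X$ can be partitioned in polynomial time into $m$ connected sets with populations in the open interval $(\mu-C,\mu+C)$. No component of $X$ is split, and the number of cut edges inside $U$ is $O(\Gamma)$, where $\Gamma=\mathrm{Per}(U)+\nu s+|U|/s$.*

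**Proof.** *Rectangles.* Cut $U$ along horizontal lines that follow block boundaries and are $s$ apart. A maximal vertical run of $\ell$ cells is cut at most $\ell/s+1$ times, so these cuts have total length at most $|U|/s+\mathrm{Per}(U)$. From each reflex corner, cut vertically into $U$ until reaching its boundary or one of the lines.

The resulting pieces are rectangles of blocks, with height at most $s$ and total perimeter $O(\Gamma)$. A rectangle of height less than $s$ has a horizontal side on the boundary of $U$, and this side ends at a corner of $U$ or at an end of a vertical cut. There are therefore $O(\nu)$ such rectangles, and $O(\Gamma/s)$ rectangles in all.

*A cycle.* In each rectangle, join the blocks into a comb that uses the top row and all vertical adjacencies. Add $O(\Gamma/s)$ *links* between adjacent blocks of different combs to obtain a spanning tree of the blocks. Start with a 4-cycle on the cells of each block. For each tree edge, replace the two facing edges of its blocks by the two edges running between them. Each replacement merges two cycles, so we end with a Hamiltonian cycle on the cells of $U$.

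Consider one column of blocks in a comb, or two adjacent columns, touched by no link. Apart from the top row of cells, their cells are consecutive on the cycle, and there are at most $4s$ of them. Call an edge inside $U$ *exceptional* if it joins different rectangles, touches the top row of a rectangle, or touches a column of a comb that has a link. There are $O(\Gamma)$ exceptional edges. The ends of every other edge lie in a stretch of at most $4s$ cells of the cycle.

*Cutting the cycle.* Represent the cells of $U$, in cyclic order, by half-open arcs whose lengths are their populations. Insert an arc of the appropriate length for each component of $X$, directly after a cell of $U$ adjacent to that component. The arcs form a circle of length $m\mu$. Place marks at $\xi,\xi+\mu,\dots,\xi+(m-1)\mu$, where $\xi$ is uniform in $[0,\mu)$.

With probability at least $1-\mathrm{Pop}(X)/\mu\ge1/2$, no mark falls in $X$. On this event, cut the cyclic sequence just before each marked cell. The marked cells are distinct because $\mu\ge C$. Each component of $X$ stays with its chosen neighbor, so the $m$ parts are connected. Each cut precedes its mark by less than $C$, which gives the population bounds.

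A non-exceptional edge is cut only if a mark falls in one of at most $4s$ given cells. Conditional on the event above, this has probability at most $8sC/\mu=O(1/s)$. Hence some admissible $\xi$ cuts $O(\Gamma)$ edges. There are only polynomially many combinatorially different values of $\xi$, and we can try them all. ∎

### 3.2 Gluing Along a Belt

A *window* is an $a\times a$ square $W\subseteq\mathcal P$. Its *inner square* $W^\circ$ is the concentric square of side $a-2h$, and its *belt* is $B=W\setminus W^\circ$. We align the blocks with $W$.

The belt has eight *shores*. An inner shore is the line of cells of $B$ adjacent to one side of $W^\circ$. An outer shore is the line of cells of $B$ along one side of $W$, omitting $b$ cells at each end. Every shore cell has exactly one neighbor outside $B$.

**Lemma 3.** *Suppose we are given disjoint connected subsets of $\mathcal P\setminus B$, called fragments, each of population at most $(1+\tau)P$. Suppose that each has a designated neighbor on a shore, called its port, and that each shore has at most $N$ ports.*

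*Then in polynomial time the fragments can be extended inside $B$ to disjoint districts, leaving population $M\ge ah$ unused in $B$. For every positive integer $m$ with*
$$|M/m-P|\le\tau P/2,\tag{3}$$
*the unused cells can then be divided in polynomial time into $m$ districts so that $O(q^{15}s)$ edges with an end in $B$ are cut.*

The difficulty is that many ports may be adjacent, and a fragment may lack anything from one cell to almost a whole district.

**Proof.** *Step 1: spreading the ports.* Fix a shore of length $\ell$ with ports at positions $x_1<\dots<x_n$, where $n\ge1$. Nothing is done on a shore without ports. View the shore as row $1$, with the belt below it.

Define breakpoints $u_0=0$, $u_n=\ell$ and $u_i=x_i$ for $0<i<n$. Port $i$ lies in the interval $(u_{i-1},u_i]$. Define targets
$$v_i=2D+ig+2\big\lfloor\min\{u_i,\ell-7D\}/2\big\rfloor\qquad(0\le i\le n).$$
They are even and satisfy
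$$v_0=2D,\qquad v_n\le\ell-2D,\qquad v_i-v_{i-1}\ge g,\qquad |v_i-u_i|\le7D.$$

Move the breakpoints to their targets one at a time. First move those going left, in increasing order of $i$. Then move those going right, in decreasing order of $i$. The breakpoints remain strictly increasing throughout. Repeating the last configuration if necessary, we obtain $N+2$ configurations. The $i$th intervals of consecutive configurations overlap, since they are nonempty and have a common left or right endpoint.

The *territory* $R_i$ contains the $i$th interval of the $j$th configuration in rows $2j-1$ and $2j$, for $1\le j\le N+2$. This accounts for the first $b$ rows. In the next $D$ rows it contains the interval $(v_{i-1},v_i]$, and we call this last rectangle its *pit*. Every row of $R_i$ has length $O(u_i-u_{i-1}+D)$. The same bound holds for $\mathrm{Per}(R_i)$, because each of its two breakpoints moves at most once.

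The first $b$ rows below the eight shores, together with eight $b\times b$ corner squares, form two frames of width $b$ along the borders of $B$. Call the rest of $B$ the *core*. The pits lie in the core, within depth $D$ of its borders and at least $2D$ from its corners. The core has width $h-2b$, which is much larger than $2D$. Thus all the territories are disjoint.

*Step 2: completing the fragments.* We order $R_i$, beginning at its port, so that every prefix and every suffix is connected. Process its rows in pairs. The upper row of a pair has an *entry*, which is either the port or the cell below the preceding exit. Choose an *exit* in the lower row that lies above the next pair; for the last pair any cell of the lower row will do.

List the upper row by increasing distance from the entry, and then the lower row by decreasing distance from the exit. While the upper row is being listed, its listed cells form an interval containing the entry, and its other cells are attached to the lower row. While the lower row is being listed, its listed cells are attached to the upper row, and its other cells form an interval containing the exit. So the order has the required property.

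Give each fragment the shortest, possibly empty, prefix of its territory that brings its population to at least $P$. The result is connected. In the exact case it has population exactly $P$. In the near case it has population at most $(1+\tau)P$, since $C\le\tau P/2$. It is therefore a district. Because $g(D-2)\ge P$, the last pair of rows of every pit remains unused.

*Step 3: the unused cells.* Obtain $U$ from the core by deleting, in each pit, every pair of rows that contains a used cell. Then $U$ is a union of blocks. It is the core with at most $8N$ rectangular notches of depth less than $D$, all at least $2D$ from the corners. Hence it is connected, has $O(N)$ corners, and has perimeter $O(a+ND)$. It contains the middle ring of the belt, whose width is $h-2b-2D\ge h/2$. In particular $M\ge|U|\ge ah$.

Let $X$ consist of the other unused cells of $B$. These lie in the two frames or in one pair of rows of each pit. Therefore
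$$\mathrm{Pop}(X)=O(aN)=O(q^{18}s)\le P/4 .$$
Every cell of $X$ is joined to $U$ through unused cells, as the following cases show.

* The unused part of a territory is a connected suffix, and it contains the last pair of rows of the pit, which lies in $U$.
* A cell in the first $b$ rows below a shore that belongs to no territory can move straight down to $U$. This is because the two extreme breakpoints move only inward.
* A corner square is adjacent to an end cell of row $b$ below a shore, and that cell is of the preceding kind.

Apply Lemma 2. In the near case, (3) and $C\le\tau P/2$ show that the $m$ parts are districts. In the exact case their populations are integers in $(P-1,P+1)$, and hence equal $P$.

Finally, every cut edge with an end in $B$ lies on the boundary of $B$, of a used prefix, or of $U$, or else lies inside $U$. A prefix of $R_i$ meets its suffix along at most one partly used row or between two full rows. Its perimeter is thus $O(u_i-u_{i-1}+D)$. The total number of cut edges is
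$$O(a+ND+Ns+ah/s)=O(q^{15}s).\qquad∎$$

### 3.3 Transplanting Part of One Plan into Another

The *rim* of a square is the cycle formed by its border cells. Let $W^+$ be $W$ enlarged by one cell on every side.

Let $\chi$ be a partition of $\mathcal P$ into any number of districts. Call $W$ *admissible* for $\chi$ if the following hold:

* $W^+\subseteq\mathcal P$;
* fewer than $N$ edges of the rim of $W^+$ are cut;
* none of the $b+1$ rim edges on either side of a corner of $W^+$ is cut.

Let $\mathrm{Out}(W)$ be the set of districts of $\chi$ contained in $W$.

A *pattern* $\pi$ is a partition of $W^\circ$ into connected pieces of population at most $(1+\tau)P$, such that at most $N$ pieces meet the rim of $W^\circ$ and all other pieces are districts. Let $\mathrm{In}(\pi)$ be the set of these other pieces, and let $\mathrm{cut}(\pi)$ be the number of edges cut by $\pi$.

**Lemma 4.** *Let $W$ be admissible for $\chi$ and let $\pi$ be a pattern on $W^\circ$. The districts meeting $W$ can be redrawn, in an operation called a transplant, with the following properties.*

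**(a)** *The removed districts are $\mathrm{Out}(W)$ and at most $N$ others. The added districts are $\mathrm{In}(\pi)$ and $O(q^{15})$ others. Every added district meets $W^+$.*

**(b)** *The cut edges with both ends outside $W$ are unchanged. The sum of all district perimeters increases by at most*
$$2\,\mathrm{cut}(\pi)-\sum_{Q\in\mathrm{Out}(W)}\mathrm{Per}(Q)+O(q^{15}s).$$

**(c)** *In the exact case the number of districts is unchanged. In the near case, define the score $\mathrm{dev}(Q)=(\mathrm{Pop}(Q)-P)/(\tau P)$, and put*
$$Y=\sum_{Q\in\mathrm{In}(\pi)}\mathrm{dev}(Q)-\sum_{Q\in\mathrm{Out}(W)}\mathrm{dev}(Q).$$
*The change in the number of districts can be made any integer $k$ with $|k+\tau Y|\le\tau q^{15}/8$.*

**Proof.** The outer fragments are the components of $Q\setminus W$, taken over the districts $Q$ meeting $W$. Each contains a cell adjacent to $W$, because $Q$ is connected. The cut edges divide the rim of $W^+$ into at most $N$ arcs, and each outer fragment contains a whole arc. So there are at most $N$ outer fragments. By the condition at the corners, each has a neighbor on an outer shore.

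The inner fragments are the pieces of $\pi$ meeting the rim of $W^\circ$. Each has a neighbor on an inner shore. Keep $\mathrm{In}(\pi)$ and apply Lemma 3 to all the fragments. This adds at most $2N$ completed fragments and $m=O(ah/s^2)=O(q^{15})$ further districts, which proves (a).

Two adjacent cells outside $W$ that belonged to one district still do, and distinct fragments end up in distinct districts. Before the transplant, at least $\frac12\sum_{Q\in\mathrm{Out}(W)}\mathrm{Per}(Q)$ cut edges had an end in $W$. Afterwards there are $\mathrm{cut}(\pi)+O(q^{15}s)$. This proves (b).

It remains to choose $m$. In the exact case all cells other than the unused ones are covered by districts of population $P$. Thus $M/P$ is an integer, and we take $m=M/P$.

In the near case the removed and added districts have the same total population. Writing each population as $P(1+\tau\,\mathrm{dev}(Q))$, we find that the number of districts changes by
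$$m-M/P-\tau(Y+e),$$
where $|e|\le3N$ and $e$ does not depend on $m$. The integer $m$ that makes this change equal to $k$ satisfies
$$|m-M/P|\le\tau q^{15}/8+3\tau N\le\tau q^{15}/4\le\tau M/(4P).$$
This implies (3), and (c) follows. ∎

By (a) and (b), a transplant in $W$ changes neither the admissibility of a window $V$ with $V^+\cap W^+=\emptyset$ nor the set $\mathrm{Out}(V)$. Transplants in such windows can therefore be carried out one after another.

### 3.4 Proof of Theorem 1

A *trial* consists of a plan $\psi$ drawn from the lottery and an independent uniform cell $z\in\mathcal P$. Let $W$ be the $a\times a$ square whose lower left cell is $z$. Let $\pi$ consist of the components of the sets $Q\cap W^\circ$, for $Q\in\psi$. The trial is *good* if

* $W$ is admissible for $\phi$,
* $\psi$ cuts fewer than $N$ edges of the rim of $W^\circ$, and
* $\mathrm{cut}(\pi)\le q^{18}s$.

In a good trial $\pi$ is a pattern, since a piece avoiding the rim is a whole district of $\psi$.

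**Claim 1.1.** *For each fixed $\psi$, a trial is bad with probability $O(q^{-2})$.*

*Proof.* The boundary of $\mathcal P$ is one closed curve, so $O(a\,\mathrm{Per}(\mathcal P)+a^2)$ cells lie within distance $2a$ of it. By (A3), the probability that $W^+\not\subseteq\mathcal P$ is $O(q^8/\sqrt\kappa)=O(q^{-11})$.

A $K$-compact plan cuts at most $K\kappa\sqrt L$ edges. An edge in a given position relative to $z$ is therefore cut with probability at most $K/\sqrt L=O(1/s)$. The expected numbers of cut edges are $O(q^8)$ on the two rims, $O(b/s)=O(q^{-9})$ near the corners, and $O(q^{16}s)$ inside $W^\circ$. Markov's inequality finishes the proof. ∎

Put $w=a^2/L$, so that $q^{16}\le w=O(q^{16})$. For a score $f$, let $\bar f(\phi)$ be its average over $\phi$.

**Claim 1.2.** *For every score $f$,*
$$\mathbb E\Big[\mathbf 1_{\rm good}\sum_{Q\in\mathrm{Out}(W)}f(Q)\Big]=w\,\bar f(\phi)+O(q^{14}),$$
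$$\mathbb E\Big[\mathbf 1_{\rm good}\sum_{Q\in\mathrm{In}(\pi)}f(Q)\Big]=(1-2/q)^2\,w\,\mathbb E\bar f(\psi)+O(q^{14}).$$

*Proof.* Give each cell of a district $Q\in\phi$ the weight $f(Q)/|Q|$, and give cells outside $\mathcal P$ weight $0$. The weights are $O(s^{-2})$ in absolute value, and their mean over $\mathcal P$ is $\bar f(\phi)/L$.

The cell in a given position of $W$ is uniform on a translate of $\mathcal P$, and it lies in $\mathcal P$ with probability $1-O(q^{-2})$. Its distribution is thus within total variation distance $O(q^{-2})$ of the uniform distribution on $\mathcal P$. Summing over the $a^2$ positions, the expected weight of $W$ is $w\bar f(\phi)+O(q^{14})$. By Claim 1.1, discarding bad trials changes this by $O(q^{14})$.

In a good trial, at most $N$ districts meet $W$ without belonging to $\mathrm{Out}(W)$, and each contributes at most $1$ in absolute value. This proves the first formula. The second follows in the same way for each $\psi$, using $|W^\circ|=(1-2/q)^2a^2$. ∎

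For a good trial define
$$Y_f=\sum_{Q\in\mathrm{In}(\pi)}f(Q)-\sum_{Q\in\mathrm{Out}(W)}f(Q),$$
$$Z=\frac{2\,\mathrm{cut}(\pi)}{\sqrt L}-\sum_{Q\in\mathrm{Out}(W)}\min\Big\{\frac{\mathrm{Per}(Q)}{\sqrt L},K\Big\}.$$
For a bad trial set both to $0$. All these variables are $O(q^{18})$ in absolute value, and
$$\mathbb EY_{f_i}=w\big(\mathbb E\bar f_i(\psi)-\bar f_i(\phi)\big)+O(q^{15}),\tag{4}$$
$$\mathbb EY_{\rm dev}=O(q^{14})\quad\text{in the near case},\tag{5}$$
$$\mathbb EZ\le w\big(\mathbb E\,\mathrm{per}(\psi)-\mathrm{per}_K(\phi)\big)+O(q^{14}).\tag{6}$$
Equation (4) follows from Claim 1.2. So does (5), because $\mathrm{dev}$ has average zero on every plan. For (6), note that $\psi$ cuts at most $\frac12\kappa\sqrt L\,\mathrm{per}(\psi)$ edges, and each lies in $W^\circ$ with probability at most $a^2/|\mathcal P|=w/\kappa$. The subtracted sum is handled by Claim 1.2 after division by $K$.

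Perform $r=q^{10}$ independent trials. With positive probability all of the following hold.

1. *The squares $W^+$ are pairwise disjoint.* This fails with probability $O(r^2a^2/|\mathcal P|)=O(q^{36}/\kappa)=O(q^{-2})$.
2. *At least half of the trials are good.* This fails with probability $O(q^{-2})$, by Markov's inequality.
3. *Each variable in (4)–(6) has its sample mean within $q^{14}$ of its expectation.* A sample mean has variance $O(q^{26})$, so by Chebyshev's inequality this fails with probability $O(dq^{-2})$.

Fix such an outcome, and carry out the transplants of the good trials in succession.

In the near case we must ensure that exactly $\kappa$ districts remain. Let $Y_j$ be the values of $Y_{\rm dev}$ in the good trials, and let $\bar Y$ be their mean. By (5) and properties 2 and 3,
$$|\bar Y|=O(q^{14})\le q^{15}/16 .$$
The numbers $-\tau(Y_j-\bar Y)$ sum to zero, so they can be rounded up or down to integers $k_j$ that sum to zero. These satisfy
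$$|k_j+\tau Y_j|\le1+\tau|\bar Y|\le\tau q^{15}/8 .$$
By Lemma 4(c), the $j$th transplant can be made to change the number of districts by $k_j$. In both cases, then, the final partition $\phi'$ is a plan.

Every district of $\phi$ that meets none of the windows used is retained. At most $r\cdot O(q^{16})\le T$ districts meet one, so we have made a $T$-move. Put $\rho=rw/\kappa\in[1/\kappa,1]$. By Lemma 4(a), equation (4) and property 3,
$$\kappa\big(\bar f_i(\phi')-\bar f_i(\phi)\big)=rw\big(\mathbb E\bar f_i(\psi)-\bar f_i(\phi)\big)+O(rq^{15}).$$
The error is $rw\cdot O(1/q)\le rw\eta$, which gives (1). In the same way, Lemma 4(b) and (6) give (2). ∎

## 4 A Lower Bound on the Size of Moves

Without a bound on the compactness of the benchmark, bounded moves do not suffice, even for a square state with equal cells.

**Proposition 5.** *For every integer $k\ge1$ there are instances of the exact case, with a square state and arbitrarily large $L$, that have both of the following:*

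* *a $(16k+3)$-compact plan with gap $0$;*
* *a plan of square districts with gap $1/4$ that is $3k$-locally optimal for $\mathrm{gap}+\lambda\,\mathrm{per}$, for every $\lambda\ge0$.*

**Proof.** Let $\ell$ be a multiple of $24k$. Take a square state of side $24k\ell$ and let $\kappa=(24k)^2$, so that $L=\ell^2$. Before scaling, every cell has $12$ voters. Party A has $12$ of them in the leftmost eighth of the state, $6$ in the second eighth, and $5$ in the rest. Call these the left, middle and right zones. Party A has exactly half of every row, so a plan in which it wins $z$ seats has gap $|1/2-z/\kappa|$.

In the plan $\phi$ of $\ell\times\ell$ squares, $z/\kappa=1/4$. Replace the top third of $\phi$ by full-width strips of height $\ell/(24k)$. Party A wins all the strips, so its seat share becomes $\frac13+\frac23\cdot\frac14=\frac12$. The new plan has gap $0$ and $\mathrm{per}\le16k+3$.

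No move lowers $\mathrm{per}(\phi)=4$, which is the minimum possible value. Consider a move on at most $3k$ squares. Each component of their union is divided separately, into as many districts as before. The middle zone is $3k$ squares wide, so no component meets both the left and the right zone.

If a component avoids the right zone, Party A already wins all its districts. If it avoids the left zone, Party A can win only districts contained in the middle zone, and it already has as many of those as will fit. Hence $z$ cannot increase, and the gap cannot decrease. ∎

Take $K=16k+3$ and $\lambda=1/(8K)$. The proposition then shows that for $\varepsilon<1/8$, the move size in Theorem 6 below must exceed $3(K-3)/16$.

## 5 Local Search Under Realistic Assumptions

### 5.1 The Case of Arbitrary Margins

We first treat a general objective with a perimeter penalty.

**Theorem 6.** *Assume (A1)–(A3). Fix $d$ scores and a convex function $G:\mathbb R^d\to\mathbb R$ that is $1$-Lipschitz in the maximum norm. Let $0\le\lambda\le1$ and $0<\varepsilon<1$. There is $T$, polynomial in $C,K,d,1/\tau_*$ and $1/\varepsilon$, such that the following holds for all $\kappa$ and all $L\ge T$.*

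*If a $K$-compact plan $\phi$ is $T$-locally optimal for $G(F(\cdot))+\lambda\,\mathrm{per}(\cdot)$, then every $K$-compact plan $\psi$ satisfies*
$$G(F(\phi))+\lambda\,\mathrm{per}_K(\phi)\le G(F(\psi))+\lambda\,\mathrm{per}(\psi)+\varepsilon .$$

The left side uses the truncated perimeter. It equals the objective value of $\phi$ whenever no district of $\phi$ has perimeter above $K\sqrt L$.

**Proof.** Take $T$ from Theorem 1 with $\eta=\varepsilon/2$. If $\kappa<T$, then $\phi$ is a global optimum, and we are done. Otherwise apply Theorem 1 to $\phi$ and $\psi$. By (1), (2), convexity and the Lipschitz bound, the resulting move changes the objective by at most
$$\rho\Big(G(F(\psi))-G(F(\phi))+\lambda\,\mathrm{per}(\psi)-\lambda\,\mathrm{per}_K(\phi)+2\eta\Big).$$
Local optimality forces this quantity to be nonnegative. ∎

We next minimize the gap under a compactness requirement that is never relaxed. Fix $\theta\in[0,1]$ and call a plan *feasible* if $\mathrm{pp}(\phi)\ge\theta$. Consider the following procedure.

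> **Local search.** Let $\mathrm{cost}(\phi)=\mathrm{gap}(\phi)+\frac{\varepsilon}{4K}\,\mathrm{per}(\phi)$.
>
> 1. Start from any feasible $K$-compact plan.
> 2. While some $T$-move gives a feasible plan and lowers the cost by at least $\varepsilon/(4\kappa)$, make any such move.

**Theorem 7.** *Assume (A1)–(A3) and let $0<\varepsilon,\sigma<1$. There is $T$, polynomial in $C,K,1/\tau_*,1/\sigma$ and $1/\varepsilon$, such that the following holds for all $\kappa$ and all $L\ge T$.*

*Suppose that some $K$-compact plan has $\mathrm{pp}\ge\theta+\sigma$. Then every run of the local search stops after at most $4\kappa/\varepsilon$ moves, at a feasible $(4K/\varepsilon)$-compact plan $\phi$ with*
$$\mathrm{gap}(\phi)\le\min\{\mathrm{gap}(\psi):\psi\text{ is feasible and }K\text{-compact}\}+\varepsilon .$$

**Proof.** The cost is nonnegative and is initially less than $1$. This bounds the number of moves. It also shows that every plan visited is $K'$-compact, where $K'=4K/\varepsilon$.

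Take $T$ from Theorem 1 with $K'$ in place of $K$, with $\eta=\varepsilon\sigma/8$, and with the two scores that define the signed gap and $\mathrm{pp}$. Let $\phi$ be the current plan, and suppose that
$$\mathrm{gap}(\phi)>\mathrm{gap}(\psi)+\varepsilon$$
for some feasible $K$-compact plan $\psi$. We show that the search continues.

If $\kappa<T$, the move to $\psi$ lowers the cost by at least $3\varepsilon/4$. Otherwise, let $\psi_0$ be a $K$-compact plan with $\mathrm{pp}(\psi_0)\ge\theta+\sigma$. Consider the lottery that chooses $\psi_0$ with probability $\varepsilon/4$ and $\psi$ otherwise. Its expected signed gap has absolute value at most $\mathrm{gap}(\psi)+\varepsilon/8$, and its expected $\mathrm{pp}$ is at least $\theta+\varepsilon\sigma/4$.

The plan $\phi'$ supplied by Theorem 1 is feasible, because
$$\mathrm{pp}(\phi')\ge(1-\rho)\theta+\rho(\theta+\varepsilon\sigma/4-\eta)\ge\theta .$$
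Moreover,
$$\mathrm{cost}(\phi')-\mathrm{cost}(\phi)\le\rho\Big(\mathrm{gap}(\psi)+\frac\varepsilon8-\mathrm{gap}(\phi)+\eta+\frac{\varepsilon}{4K}(K+\eta)\Big)\le-\frac{3\rho\varepsilon}8\le-\frac\varepsilon{4\kappa}.\qquad∎$$

**Corollary 8.** *In the setting of Theorem 7, let $\kappa\ge T$. Suppose that one feasible $K$-compact plan has nonnegative signed gap and another has nonpositive signed gap. Then every run ends at a feasible plan with gap at most $\varepsilon$.*

**Proof.** Some lottery on the two plans has expected signed gap $0$ and expected $\mathrm{pp}$ at least $\theta$. Use it in place of $\psi$ in the preceding proof. ∎

### 5.2 The Case of Stable and Approximately Equal Plans

Theorem 7 bounds the number of moves, but not the time needed to find one. For this we use a stability assumption in the spirit of [8], stated here in terms of margins. For $0<\gamma\le\tau$, call a plan *$\gamma$-stable* if each of its districts satisfies
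$$|\mathrm{PartyA}(Q)-\mathrm{PartyB}(Q)|\ge\gamma P,\qquad|\mathrm{Pop}(Q)-P|\le(\tau-\gamma)P .$$

For $n\ge n_0$, the *enlargement* of a partition of the $n_0\times n_0$ grid assigns cell $(i,j)$ of the $n\times n$ grid to the piece containing $(\lceil in_0/n\rceil,\lceil jn_0/n\rceil)$. Enlargement preserves connectivity and contact with the rim.

**Lemma 9.** *For all $H\ge1$ and $\delta>0$ there is $k=k(H,\delta)$ with the following property. Let $Q_1,Q_2,\dots$ be a partition of an $n\times n$ grid into at most $H$ connected pieces of total perimeter at most $Hn$. Then there is a partition into connected pieces $Q_1',Q_2',\dots$ that is an enlargement from a grid of side at most $k$, such that for every $i$,*
$$|Q_i\triangle Q_i'|\le\delta n^2,\qquad|\mathrm{Per}(Q_i)-\mathrm{Per}(Q_i')|\le\delta n,$$
*and $Q_i'$ meets the rim if and only if $Q_i$ does.*

**Proof.** Scale the grid to the unit square and divide that square into $e\times e$ equal boxes. The union of the boundaries of the pieces has length at most $H$. By Euler's formula it has at most $H$ components. It therefore meets at most an absolute constant times $He$ boxes, which we call *mixed*. Choose $e$ so large that the mixed boxes always have total area at most $\delta/2$.

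The *signature* of a partition records the following data:

* the number of pieces, and which of them meet the rim;
* their scaled perimeters, rounded down to multiples of $\delta/2$;
* the set of mixed boxes, and the piece containing each other box.

There are finitely many signatures. For two partitions with the same signature, corresponding pieces have scaled symmetric difference at most $\delta/2$, and their scaled perimeters differ by at most $\delta/2$.

Fix one representative of every signature that occurs for some $n$, and let $k_0$ be the largest grid side among the representatives. Enlarging a representative to side $n$ moves each scaled grid line by at most $1/n$. This changes each scaled piece, both in symmetric difference and in perimeter, by at most an absolute constant times $k_0^2/n$. Choose $k\ge k_0$ so that this is at most $\delta/2$ for all $n>k$.

For $n>k$, use the enlargement of the representative with the same signature. For $n\le k$, use the given partition itself. ∎

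**Theorem 10.** *Fix rational $C,K,\sigma,\varepsilon$ as in Theorem 7, and fix rational $0<\gamma\le\tau\le1/10$. Let $T$ be as in that theorem. There is a polynomial-time algorithm with the following behavior.*

*Its input is an instance satisfying (A1)–(A3) with $\kappa,L\ge T$, a threshold $\theta$, and a feasible $K$-compact plan. If some $\gamma$-stable $K$-compact plan has $\mathrm{pp}\ge\theta+\sigma$, the algorithm returns a feasible $(4K/\varepsilon)$-compact plan $\phi$ such that*
$$\mathrm{gap}(\phi)\le\mathrm{gap}(\psi)+\varepsilon$$
*for every feasible, $\gamma$-stable, $K$-compact plan $\psi$.*

**Proof.** Let $q$ and $r$ be the constants of Section 3 for the application of Theorem 1 made in Theorem 7. The pattern $\pi$ of a good trial has $O(q^{16})$ pieces, and its total perimeter is $O(q^{10})$ times the side of $W^\circ$. Lemma 9 therefore applies with $H=q^{17}$. The side of $W^\circ$ is at most $q^8s$, so a sufficiently small constant $\delta$ gives an enlargement $\pi'$ whose pieces satisfy
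$$\mathrm{Pop}(Q\triangle Q')\le\gamma P/q^2,\qquad|\mathrm{Per}(Q)-\mathrm{Per}(Q')|\le s/q^2 .$$

Suppose that $\pi$ comes from a $\gamma$-stable plan. The population slack ensures that $\pi'$ is a pattern. The vote margin ensures that each district of $\mathrm{In}(\pi')$ has the same winner as its counterpart in $\mathrm{In}(\pi)$. Its gap score, its Polsby–Popper score and its value of $\mathrm{dev}$ thus change by $O(q^{-2})$.

Consequently the variables $Y_f$ and $Z$ change by $O(q^{14})$, and (4)–(6) remain valid. For lotteries of $\gamma$-stable plans, the move of Theorem 1 can therefore be taken to consist of at most $r$ transplants whose patterns are enlargements from grids of side at most $k(H,\delta)$.

Fix deterministic rules for the choices made in Lemmas 2–4. A transplant is then specified by its window, one of constantly many patterns, and the integer $m\le|\mathcal P|$. It can be carried out in polynomial time. Since $r$ is constant, we can list all sequences of at most $r$ such transplants in polynomial time and retain those that end in a plan.

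Run the local search with these candidate moves. It makes at most $4\kappa/\varepsilon$ moves. The proof of Theorem 7 applies with $\psi$ and $\psi_0$ both $\gamma$-stable, and gives the stated guarantee. ∎

**Remark.** The proof of Lemma 9 gives no explicit bound on $k$. Theorem 10 asserts that a polynomial-time algorithm exists for each fixed choice of the parameters, with an exponent independent of $\kappa$. Theorems 1, 6 and 7 do not use this lemma.

## 6 Conclusion and Future Research

For large districts on a grid of bounded population density, we have shown that redrawing a bounded number of districts at a time brings the efficiency gap within $\varepsilon$ of that of the best feasible compact plan. The guarantee holds from every feasible compact starting map and for any number of districts.

Three questions remain open. The first is the true dependence of the move size on $\varepsilon$. The second is whether the truncation in Theorem 6 can be removed, which would require bounded moves to untangle a small cluster of extremely contorted districts. The third is whether similar results hold when compactness is required of each district separately, or when the grid is replaced by a general planar map.
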